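# Sharp Characterization of the Divergence and Generalization of Overfitted First-Order Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learning is often run with more parameters than validation samples and, to save memory, without differentiating through the inner loop. The theory of overfitted meta-learning describes the exact minimizer of the meta loss, while the first-order shortcut is usually treated as a source of mild bias. We show that the shortcut changes the descent curve qualitatively. The double-descent peak widens into a range of model sizes on which training diverges for every outer step size. For linear tasks with anisotropic Gaussian features and a general inner loop, we identify one number that decides whether first-order MAML converges. Below the threshold we give the exact asymptotic test error. Above it we give the exact amount of weight decay that restores convergence. In the few-shot regime the criterion is a product law: training converges when the noise variance of the inner learner, multiplied by that of single-task least squares, is below one, and it diverges when the product is above one. For isotropic features we also prove that the gap opens for other approximate meta-gradients, such as truncated backpropagation, and that its width is set by the angle between the approximate and the exact inner Jacobian.

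## 1 Introduction

Meta-learning uses many related tasks to find a model that adapts to a new task from a few samples. In model-agnostic meta-learning (MAML), an inner loop adapts a shared initialization to the training data of each task, and an outer loop updates the initialization using the validation data (Finn et al., 2017). Large models can drive the outer loss to zero. A basic question is how such overfitted meta-learners behave as the model grows.

For a single regression task, the answer is the double-descent curve. The error of least squares peaks where the number of features equals the number of samples, and it descends again afterwards (Belkin et al., 2020; Hastie et al., 2022). Depending on the feature spectrum, overfitting far beyond the peak is benign, tempered, or catastrophic (Bartlett et al., 2020; Mallinar et al., 2022).

Ju, Liang, and Shroff (2023) asked how the two-loop structure of meta-learning changes this curve. For the min $\ell_2$-norm solution with isotropic features and a very small inner step, they found a curve much like the single-task one, with task diversity acting as extra noise. Bernacchia (2021) and Chen et al. (2022) study the same solution. Gradient descent reaches it by using the exact meta-gradient, which requires differentiation through the inner loop.

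A widely used alternative, first-order MAML, omits this differentiation (Finn et al., 2017; Nichol et al., 2018). Existing analyses conclude that it converges up to a bias (Fallah et al., 2020; Charles and Konečný, 2021; Mishchenko et al., 2023). Their assumptions exclude the setting of Ju et al., where a large model is fitted to finitely many tasks with separate training and validation sets. In that setting the first-order update is not the gradient of any function, so it is unclear whether it finds an overfitted solution at all. Appendix A discusses earlier work in more detail.

We answer this question for linear tasks with Gaussian features. Our results allow anisotropic covariances, multi-step and proximal inner loops, and inner steps of constant size.

- Theorem 1 gives a sharp threshold between convergence and divergence, the exact test error on the convergent side, and the critical weight decay on the divergent side.
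- Theorem 2 shows that in few-shot learning the threshold is $V_{\rm in}V_{\rm out}=1$, where each factor is the noise variance of a single-task learner.
- Corollary 1 gives the whole curve in the model of Ju et al. The peak becomes an interval of divergence, which can remove the second descent entirely.
- Theorem 3 extends the threshold to other approximate meta-gradients.

## 2 System Model

This section describes the data and the algorithm. Appendix B lists the main symbols.

### 2.1 Data generation model

There are $m$ training tasks and $p$ features. Task $i$ has $n_t$ training inputs and $n_v$ validation inputs, which form the columns of $X_i^{\rm t}\in\mathbb R^{p\times n_t}$ and $X_i^{\rm v}\in\mathbb R^{p\times n_v}$. The outputs are
$$y_i^{\rm t}=X_i^{{\rm t}\top}w^{(i)}+\epsilon_i^{\rm t},\qquad y_i^{\rm v}=X_i^{{\rm v}\top}w^{(i)}+\epsilon_i^{\rm v}.$$
Put $N=mn_v$. Limits are taken as $m\to\infty$, with $n_v$ and a constant $K$ fixed. Every other parameter may depend on $m$.

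**Assumption 1 (Gaussian features and diverse tasks).** The inputs are i.i.d. $\mathcal N(0,\Sigma)$ and the noise entries are i.i.d. $\mathcal N(0,\sigma^2)$. The $w^{(i)}$ are i.i.d. with mean $w_0$ and covariance $\Lambda$. These three families are independent.

**Assumption 2 (Spectrum).** The eigenvalues $s_1\ge\dots\ge s_p>0$ of $\Sigma$ satisfy $\operatorname{tr}\Sigma\le N^Ks_p$. For every fixed $\delta>0$, we have $s_{p\wedge\lceil\delta N\rceil}=O(s_{p\wedge N})$.

Here $a\wedge b=\min\{a,b\}$. When $p$ is at most polynomial in $N$, Assumption 2 covers isotropic features, power laws $s_j=j^{-a}$, and a well-conditioned bulk with $o(N)$ spikes of polynomial size.

### 2.2 First-order MAML process

The inner loop of task $i$ sends an initialization $w$ to
$$w+G_i\big(y_i^{\rm t}-X_i^{{\rm t}\top}w\big),\qquad G_i=\frac1{n_t}X_i^{\rm t}\,\psi\!\Big(\frac1{n_t}X_i^{{\rm t}\top}X_i^{\rm t}\Big),\tag{1}$$
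where $\psi$ is a scalar function. One gradient step of size $\alpha$ corresponds to $\psi=\alpha$. Taking $k$ steps corresponds to $\psi(u)=\alpha\sum_{j<k}(1-\alpha u)^j$. The proximal inner loop of Rajeswaran et al. (2019) corresponds to $\psi(u)=\alpha/(1+\alpha u)$. The Jacobian of (1) is the symmetric matrix $F_i=I-G_iX_i^{{\rm t}\top}$. Write $\bar F=\mathbb EF_i$.

**Assumption 3 (Inner loop).** We have $\|\Sigma\|\le K$ and $\operatorname{tr}\Sigma\le Kn_t$. The function $\psi$ is continuously differentiable, with $|\psi(u)|+|\psi'(u)|\le K(1+u)^K$ for $u\ge0$. Finally, $\bar F\succeq I/K$.

The bounds on $\Sigma$ make the inner Hessian of order at most one. The last condition says that the inner loop does not overshoot on average. By Jensen's inequality, it holds for the proximal loop. It also holds for one step, or a fixed even number of steps, when $\alpha\|\Sigma\|$ stays bounded below one.

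After adaptation, the validation residual of task $i$ is $B_iw-\gamma_i$, where
$$B_i=X_i^{{\rm v}\top}F_i,\qquad \gamma_i=y_i^{\rm v}-X_i^{{\rm v}\top}G_iy_i^{\rm t}.$$
Following Ju et al. (2023), stack these into $B\in\mathbb R^{N\times p}$ and $\gamma\in\mathbb R^N$. The meta loss is $\frac1{2N}\|Bw-\gamma\|^2$, and its gradient is $\frac1NB^\top(Bw-\gamma)$.

First-order MAML uses the validation gradient at the adapted parameter without multiplying it by $F_i$. This replaces $B^\top$ by $X=[X_1^{\rm v},\dots,X_m^{\rm v}]$. With weight decay $\lambda\ge0$ and outer step sizes $\beta_t>0$, the algorithm is
$$\hat w(t+1)=\hat w(t)-\beta_t\Big[\frac1NX\big(B\hat w(t)-\gamma\big)+\lambda\hat w(t)\Big],\qquad \hat w(0)=0.\tag{2}$$

### 2.3 Solutions of the outer loop

The meta loss is a convex quadratic, so exact MAML converges for every $p$ once the outer step is small. In contrast, (2) is driven by the non-symmetric matrix
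$$H=XB/N.$$

We say that the outer loop **converges** if, with probability tending to one, (2) has a limit $\hat w$ for every sufficiently small constant step size. When $\lambda=0$ and $p\ge N$, the matrix $X$ is injective, so $B\hat w=\gamma$. The limit is then an overfitted solution.

We say that the outer loop **diverges** if, with probability tending to one, $\|\hat w(t)\|\to\infty$ for every step sequence with $\sum_t\beta_t=\infty$. Divergence statements assume $\sigma>0$. For $\sigma=0$ they hold when $\hat w(0)$ is drawn independently from any density.

## 3 Main Results

The test error $R(w)$ is the expected squared prediction error on a fresh task, after adapting $w$ by (1) on $n_t$ fresh samples. Define
$$M=\Sigma\bar F,\qquad S=\mathbb E[F_i\Sigma F_i],\qquad V_{\rm in}=\mathbb E\operatorname{tr}(G_i^\top\Sigma G_i).$$
The matrices $\Sigma$, $M$, and $S$ are positive definite and commute (Lemma 2). The number $V_{\rm in}$ is the prediction variance of the inner learner under label noise of unit variance. For a vector or matrix $A$, write $\|A\|_S^2=\operatorname{tr}(A^*SA)$.

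**Lemma 1.** For every $w$,
$$R(w)=R_*+\|w-w_0\|_S^2,\qquad R_*=\sigma^2(1+V_{\rm in})+\operatorname{tr}(S\Lambda).$$

In particular, divergence makes the test error tend to infinity. The proof is in Appendix G.

### 3.1 Characterization of convergence and test error

For $\lambda>0$, let $\mu=\mu(\lambda)$ be the unique positive solution of
$$\lambda=\mu\theta,\qquad \theta=1-\frac1N\operatorname{tr}M(M+\mu I)^{-1}.\tag{3}$$
Define $\mu(0)$ by continuity, so that $\mu(0)=0$ exactly when $p\le N$. Set
$$\chi(\lambda)=\frac1N\operatorname{tr}\big[S\,\Sigma\,(M+\mu I)^{-2}\big].\tag{4}$$
This function is continuous and decreases strictly to zero.

**Theorem 1.** Let Assumptions 1–3 hold, and let $\lambda\ge0$.

(i) If $\limsup\chi(\lambda)<1$, the outer loop converges, and
$$\mathbb E\big[R(\hat w)\mid\text{inputs}\big]=(1+o_P(1))\,\frac{R_*+\mu^2\|(M+\mu I)^{-1}w_0\|_S^2}{1-\chi(\lambda)}.\tag{5}$$

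(ii) If $\liminf\chi(\lambda)>1$, the outer loop diverges. If $\lambda_c$ denotes the solution of $\chi(\lambda_c)=1$, then the smallest real part of an eigenvalue of $H$ is $-(1+o_P(1))\lambda_c$.

Section 4 outlines the proof. We draw two conclusions first.

**1) One number governs both optimization and generalization.** The test error (5) blows up as $\chi$ approaches one, and training fails beyond that point. The blow-up also multiplies the term containing $w_0$. An overparameterized model therefore suffers from it even without noise or task diversity.

**2) Inside the gap, weight decay is required for convergence.** The smallest amount that works is asymptotically $\lambda_c$. Smaller outer steps do not help. Neither does sampling minibatches of tasks independently, because the mean iterate still obeys (2). Heavy-ball momentum is unstable as well (Appendix G).

### 3.2 Understanding the threshold in few-shot learning

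Let $\mu_*\ge0$ solve $\sum_js_j/(s_j+\mu_*)=p\wedge N$, and define
$$V_{\rm out}=\frac{\sum_js_j^2/(s_j+\mu_*)^2}{N-\sum_js_j^2/(s_j+\mu_*)^2}\in(0,\infty].$$
This is the known asymptotic variance of single-task min-norm least squares with $N$ samples and unit noise (Hastie et al., 2022; Cheng and Montanari, 2024). It does not involve the inner loop.

**Theorem 2 (Product law).** Let Assumptions 1–3 hold with $n_t$ fixed, $\lambda=0$, and $\liminf V_{\rm in}>0$.

(i) If $\limsup V_{\rm in}V_{\rm out}<1$, the outer loop converges, and
$$\mathbb E\big[R(\hat w)\mid\text{inputs}\big]=(1+o_P(1))\,\frac{1+V_{\rm out}}{1-V_{\rm in}V_{\rm out}}\Big(R_*+\mu^2\|(M+\mu I)^{-1}w_0\|_S^2\Big).$$

(ii) If $\liminf V_{\rm in}V_{\rm out}>1$, the outer loop diverges.

The proof is in Appendix H.

**3) The two loops feed noise to each other.** The following picture explains the product, although the proof does not use it. Fitting the validation residuals perturbs the predictions at the training inputs, with variance gain $V_{\rm out}$. The inner loop treats this perturbation as label noise and returns it to the validation residuals, with gain $V_{\rm in}$. Errors die out when a round trip shrinks them.

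**4) The peak widens into a gap for every admissible spectrum.** The Cauchy–Schwarz inequality gives $V_{\rm out}\ge(p\wedge N)/|p-N|$. Training therefore diverges whenever $p/N$ stays inside, and away from the endpoints of, the interval
$$\frac1{1+V_{\rm in}}<\frac pN<1+V_{\rm in}.$$
For a flat bulk with finitely many spikes, this interval is the exact gap.

**5) The type of single-task overfitting decides whether meta-training converges.** If $V_{\rm out}\to0$, training converges, and the overfitted solution attains $R_*$ when the term containing $w_0$ is negligible. If $V_{\rm out}\to\infty$, training diverges. Tempered spectra can fall on either side. For $s_j=j^{-a}$ with $a>1$ and $p/N\to\infty$, one has $V_{\rm out}\to a-1$ (Mallinar et al., 2022). With one inner step, $V_{\rm in}=\alpha^2\operatorname{tr}(\Sigma^2)/n_t$. The threshold is then
$$(a-1)\,\alpha^2\sum_{j\ge1}j^{-2a}=n_t.$$
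Thus smooth features can cause divergence arbitrarily far from $p=N$.

### 3.3 The descent curve with isotropic features

We now specialize to the model of Ju et al. (2023).

**Corollary 1.** Let Assumptions 1–3 hold with $\Sigma=I$, $\psi=\alpha$, and $\lambda=0$. Put
$$h=(1-\alpha)^2+\frac{\alpha^2(p+1)}{n_t},\qquad \omega=\frac h{(1-\alpha)^2},\qquad \bar\sigma^2=\operatorname{tr}\Lambda+\frac{\sigma^2}{h}\Big(1+\frac{\alpha^2p}{n_t}\Big).$$
Suppose that $p/N$ stays away from $1/\omega$ and $\omega$. If $N/\omega<p<\omega N$, the outer loop diverges, and
$$\lambda_c=(1-\alpha)\Big(\sqrt{\omega p/N}-1\Big)\Big(1-\sqrt{p/(\omega N)}\Big).$$
Otherwise it converges. Up to an error $o_P(\|w_0\|^2+\bar\sigma^2)$,
$$\mathbb E\big[\|\hat w-w_0\|^2\mid\text{inputs}\big]=\begin{cases}\dfrac{\omega p}{N-\omega p}\,\bar\sigma^2,&p<N/\omega,\\[3mm]\dfrac{(p-N)^2}{p\,(p-\omega N)}\|w_0\|^2+\dfrac{\omega N}{p-\omega N}\,\bar\sigma^2,&p>\omega N.\end{cases}$$

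**6) The second descent can disappear.** Ju et al. interpret their bound in the regime $\alpha p\ll1$. There $\omega\to1$, and the gap closes. Now let $p$, $n_t$, and $N$ be proportional. At the step size $\alpha=n_t/(n_t+p+1)$ that they recommend for adaptation, the gap is asymptotically
$$N-n_t<p<\tfrac12\Big(N+\sqrt{N^2+4Nn_t}\Big).$$
If instead $\alpha\in(0,1)$ is fixed and $N\ge n_t(1-\alpha)^2/\alpha^2$, then $\omega N>p+N$. Training then diverges at every fixed ratio $p/N\ge1$.

A partial backward pass does not close the gap. Let $F_i^{\rm b}$ be built from $X_i^{\rm t}$ in the same way as $F_i$, using a second function $\psi^{\rm b}$. Run (2) with
$$X=[F_1^{\rm b}X_1^{\rm v},\dots,F_m^{\rm b}X_m^{\rm v}].\tag{6}$$
The choice $F^{\rm b}=I$ is first-order MAML, and $F^{\rm b}=F$ is exact MAML. Differentiating through only the last few inner steps (Shaban et al., 2019) is an intermediate case. Write $\langle F,F^{\rm b}\rangle=\frac1p\mathbb E\operatorname{tr}(F_iF_i^{\rm b})$.

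**Theorem 3.** Let $\Sigma=I$ and $\lambda=0$. Let Assumptions 1–3 hold for both $\psi$ and $\psi^{\rm b}$, and suppose $\langle F,F^{\rm b}\rangle\ge1/K$. Put
$$\omega=\frac{\langle F,F\rangle\langle F^{\rm b},F^{\rm b}\rangle}{\langle F,F^{\rm b}\rangle^2},\qquad \chi_0=\omega\min\Big\{\frac pN,\frac Np\Big\}.$$
The outer loop with (6) converges if $\limsup\chi_0<1$ and diverges if $\liminf\chi_0>1$.

**7) Within this family, only the exact direction has no gap.** The number $1/\omega$ is the squared cosine of the angle between $F$ and $F^{\rm b}$. It equals one only when the two are proportional. For example, fix a small $\alpha>0$, let $p/n_t$ tend to a positive constant, and differentiate through $k'<k$ of $k$ inner steps. The functions $(1-\alpha u)^{k'}$ and $(1-\alpha u)^k$ are not proportional under the Marchenko–Pastur law. Hence $\lim\omega>1$, and the gap has positive relative width. Theorem 3 is proved in Appendix I.

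## 4 Sharpness of the Threshold and Its Proof Sketch

We first whiten the problem. Define
$$Z_i=\Sigma^{-1/2}X_i^{\rm v},\qquad J_i=\Sigma^{1/2}F_i\Sigma^{-1/2}\bar F^{-1},\qquad Y_i=J_i^\top Z_i,\qquad \Omega=S\Sigma M^{-2}.$$
Let $\mu$ be complex with $\operatorname{Re}\mu\ge0$. Define $\theta$ as in (3), and suppose $\theta\ne0$. Following an idea of Cheng and Montanari (2024), we replace a deterministic matrix by the data one task at a time:
$$Q_k=\Big(\mu M^{-1}+\Big(1-\frac km\Big)I+\frac1{\theta N}\sum_{i\le k}Z_iY_i^\top\Big)^{-1}.\tag{7}$$
The endpoints satisfy
$$Q_0=M(M+\mu I)^{-1},\qquad \mu\theta I+H=\theta\,\Sigma^{1/2}Q_m^{-1}\bar F\,\Sigma^{1/2}.\tag{8}$$
The Woodbury identity gives
$$Q_k=P_k-\frac1NP_kZ_kW_k^{-1}Y_k^\top P_k,\tag{9}$$
where
$$P_k=Q_{k-1}(I-Q_{k-1}/m)^{-1},\qquad W_k=\theta I+\frac1NY_k^\top P_kZ_k.$$
Note that $P_m$ depends only on the first $m-1$ tasks.

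An event holds *with overwhelming probability* if it fails with probability at most $C_DN^{-D}$ for every $D$.

**Proposition 1.** Put $\kappa=\|Q_0\|_\Omega^2/N$, and suppose $\kappa\le1-(\ln N)^{-7}$. Let $v$ be a deterministic vector. Uniformly in $\mu$ and $v$, the following hold with overwhelming probability.

(a) All inverses in (7) and (9) exist. Moreover,
$$\|W_m-I\|\le N^{-0.4},\qquad \|P_m\|\le2N^{0.26},\qquad |\operatorname{tr}P_m-(1-\theta)N|\le N^{0.6}.$$

(b) We have
$$\frac1N\|P_m\|_\Omega^2=\frac\kappa{1-\kappa}+O(N^{-0.1}),\qquad \frac1NZ_m^\top P_m^*\Omega P_mZ_m=\frac\kappa{1-\kappa}I+O(N^{-0.1}).$$

(c) We have $\|Q_mv\|_\Omega^2=(1+O(N^{-0.1}))\|Q_0v\|_\Omega^2/(1-\kappa)$.

(d) If $\mu$ is real, then $\operatorname{tr}P_m^2\ge-N$.

For $\mu=\mu(\lambda)$ we have $\kappa=\chi(\lambda)$. The proof, in Appendix D, shows that $\Phi=\|Q_k\|_\Omega^2/N$ follows the equation $\dot\Phi=\Phi^2$ in the time $k/m$. Its solution stays finite through time one exactly when $\kappa<1$. Applying Proposition 1 on a net in a half-plane gives the convergent side (Appendix E).

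**Proposition 2.** Suppose $\limsup\chi(\lambda)<1$. With probability tending to one, every eigenvalue of the restriction of $H+\lambda I$ to the column space of $X$ has positive real part.

The divergent side needs a different argument, because a non-normal matrix can have a large resolvent far from its eigenvalues.

**Proposition 3.** Suppose $\liminf\chi(0)>1$, and fix $r\in(0,1/3]$. With probability tending to one, $H$ has an eigenvalue within distance $3r\lambda_c$ of $-\lambda_c$.

To prove it, we resample the validation inputs of one task and study the resulting change in $\ln|\det(zI+H)|$. If neither matrix has an eigenvalue near $-\lambda_c$, this change is almost a polynomial in $z$ of degree $O(\ln N)$. Proposition 1 shows that it grows too steeply near $\lambda_c$ for any such polynomial. Appendix F gives the details, and Appendix G derives Theorem 1 from the three propositions.

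## 5 Conclusion

For first-order meta-learning, the interaction of the two loops turns the double-descent peak into a range of divergence. We located this range, computed the test error outside it, and found the weight decay needed inside it. The analysis uses Gaussian features, a fixed number of validation samples per task, and a fixed training/validation split. It leaves open the critical case $\chi\to1$, splits that are redrawn during training, and the features of neural networks.

## Appendix A. Related Work

**Overparameterized meta-learning.** Bernacchia (2021) computes the test loss of one-step MAML when $p$ and $n_t$ are large. Chen et al. (2022) bound the excess risk of the min-norm solution through effective ranks. Ju et al. (2023) give an explicit high-probability bound and study its shape as a function of $p$. Our model and our question come from their paper. Huang et al. (2022) study stochastic gradient descent. All four works use the exact meta-gradient or the exact minimizer, for which the instability found here cannot occur.

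**First-order meta-learning.** Fallah et al. (2020) show that first-order MAML reaches approximate stationarity. They assume that the variance of the task gradients is bounded uniformly over the parameter space, which fails for least squares tasks with different empirical Hessians. Their quadratic example and the surrogate loss of Charles and Konečný (2021) use the same Hessian in both loops, so the update matrix is symmetric. Mishchenko et al. (2023) relate the method to Moreau envelopes, also with one loss per task. Chayti and Jaggi (2024) design a different first-order estimator with controlled bias. We know of no earlier sharp stability threshold or exact test error for first-order MAML near or beyond interpolation.

**Related mechanisms and techniques.** Divergence of updates that drop part of a gradient is classical in temporal-difference learning (Baird, 1995). The product law resembles the small-gain condition of control theory (Zames, 1966). That condition is sufficient and uses operator norms, whereas ours is sharp and uses average variances.

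For the product of two correlated isotropic complex Gaussian matrices, Akemann et al. (2021) prove that the limiting spectrum fills an ellipse, and they determine when it contains the origin. The value $-\lambda_c$ in Corollary 1 agrees with the left endpoint of that ellipse after rescaling, with correlation $\omega^{-1/2}$. Their theorem does not apply to $H$, whose factor $B$ is non-Gaussian, has dependent rows, and is anisotropic in general.

The interpolation (7) is a non-symmetric block version of the martingale method of Cheng and Montanari (2024). The proof of Proposition 3 draws on two further ideas. Bordenave et al. (2022) study the characteristic polynomial outside the spectrum, and Chen et al. (2024) use Markov's polynomial inequality in random matrix theory. Both works use these tools to exclude eigenvalues. We use them to show that an eigenvalue exists.

## Appendix B. Notation Table

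| Symbol | Meaning |
|---|---|
| $N=mn_v$ | total number of validation samples |
| $F_i$, $\bar F$ | inner-loop Jacobian and its mean |
| $H$, $M$ | outer update matrix and its mean |
| $S$, $R_*$ | weight matrix and minimum of the test error |
| $\lambda$, $\mu$, $\lambda_c$ | actual, effective, and critical weight decay |
| $V_{\rm in}$, $V_{\rm out}$ | noise variances of the inner learner and of least squares |
| $Z_i$, $Y_i$, $\Omega$ | whitened factors of $H$, and the column covariance of $Y_i$ |

For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ denote the operator, Frobenius, and nuclear norms. We write $\operatorname{sym}A=(A+A^\top)/2$. The constants $c,C>0$ do not depend on $m$ and may change from line to line.

We write $U=O_*(a)$ if $(\mathbb E\|U\|^q)^{1/q}\le C_qa$ for every finite $q$. By Hölder's inequality, such bounds can be multiplied. They imply $\|U\|\le N^\delta a$ with overwhelming probability, for each fixed $\delta>0$.

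## Appendix C. Some Useful Lemmas

We use the following standard facts.

- **(F1)** For a standard Gaussian vector $g$ and a locally Lipschitz $f$, the bound $\nabla f(g)=O_*(a)$ implies $f(g)-\mathbb Ef(g)=O_*(a)$ (Pisier, 1986).
- **(F2)** Let $Z$ be a standard Gaussian matrix with $n$ columns, and let $A$ be deterministic. Then $\|AZ\|_F=O_*(\sqrt n\|A\|_F)$ and $\|AZ\|=O_*(\|A\|_F+\sqrt n\|A\|)$. For fixed $n$, we also have $Z^\top AZ=(\operatorname{tr}A)I+O_*(\|A\|_F)$ (Vershynin, 2018).
- **(F3)** If a scalar martingale starts at zero and has $m$ increments, each $O_*(a)$, then its maximal modulus is $O_*(\sqrt m\,a)$ (Burkholder, 1973).
- **(F4)** A nonzero real quadratic polynomial $\xi$ in independent Gaussians satisfies $\Pr\{|\xi|\le t(\mathbb E\xi^2)^{1/2}\}\le C\sqrt t$ (Carbery and Wright, 2001).
- **(F5)** A real polynomial $g$ of degree at most $\ell$ satisfies $\max_{[0,r]}|g'|\le(2\ell^2/r)\max_{[0,r]}|g|$ (Markov's inequality; see Borwein and Erdélyi, 1995).
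- **(F6)** The least singular value of an $n\times n$ standard Gaussian matrix is at most $t$ with probability at most $Ct\sqrt n$ (Edelman, 1988).

### C.1 Estimation on a single task

We drop the task index in this subsection.

**Lemma 2.** The matrices $\bar F$, $S$, and $\Omega$ are diagonal in an eigenbasis of $\Sigma$. They satisfy $\bar F\preceq CI$ and $I\preceq\Omega\preceq CI$. Moreover,
$$\mathbb EZY^\top=n_vI,\qquad \mathbb EYY^\top=n_v\Omega,\qquad \|\Sigma^{1/2}G\|_F=O_*(1).$$
For every deterministic complex matrix $A$ of compatible size,
$$\operatorname{tr}(JA)=\operatorname{tr}A+O_*(\|A\|_F/\sqrt{n_t}),\tag{10}$$
$$\|AZ\|_F=O_*(\|A\|_F),\qquad \|Y^\top A\|_F=O_*(\|A\|_F),\tag{11}$$
$$Z^\top AZ=(\operatorname{tr}A)I+O_*(\|A\|_F),\qquad Y^\top AZ=(\operatorname{tr}A)I+O_*(\|A\|_F).\tag{12}$$

*Proof.* Work in an eigenbasis of $\Sigma$. Multiplying $X^{\rm t}$ on the left by a diagonal sign matrix preserves its law and conjugates $F$. Hence $\bar F$ and $S$ commute with all diagonal sign matrices, so they are diagonal. It follows that $\mathbb EJ=I$ and $\mathbb EJ^\top J=\Omega$. In particular $\Omega\succeq I$. Since $J$ and $Z$ are independent, the two expectation formulas follow.

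Write $U=\Sigma^{-1/2}X^{\rm t}$ and $\Psi=\psi(U^\top\Sigma U/n_t)$. Then
$$J\bar F=I-\frac1{n_t}\Sigma U\Psi U^\top.$$
By (F2) and Assumption 3, both $\|X^{\rm t}\|$ and $\|\Sigma U\|$ are $O_*(\sqrt{n_t})$. Therefore $\|\Psi\|$ and $\|F\|$ are $O_*(1)$. So is the Lipschitz constant $L_\psi$ of $\psi$ on $[0,1+\|X^{\rm t}\|^2/n_t]$. This gives $\bar F\preceq CI$ and
$$\|\Sigma^{1/2}G\|_F\le n_t^{-1/2}\|\Sigma U\|\|\Psi\|=O_*(1).$$
Also $\|U^\top A\|_F=O_*(\sqrt{n_t}\|A\|_F)$, and $\|\bar F^{-1}\|\le K$. Thus $\|JA\|_F=O_*(\|A\|_F)$, which implies $\Omega\preceq CI$.

For (10), it suffices to treat real $A$. Differentiate $n_t^{-1}\operatorname{tr}(\Psi U^\top A\Sigma U)$ with respect to $U$, in a direction of unit Frobenius norm. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. The derivative is therefore at most
$$\frac1{n_t}\Big(\|\Psi\|\|A\|_F\|\Sigma U\|+\|\Psi\|\|U^\top A\|_F\|\Sigma\|+\frac{2L_\psi}{n_t}\|\Sigma U\|^2\|U^\top A\|_F\Big).$$
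This is $O_*(\|A\|_F/\sqrt{n_t})$. Apply (F1), and replace $A$ by $\bar F^{-1}A$, to obtain (10).

Finally, $Y^\top A=Z^\top JA$. Conditioning on $J$ and using (F2) and (10) gives (11) and (12). ∎

### C.2 Estimation on the slope of $\chi$

**Lemma 3.** For $\lambda>0$ we have $0\le-\lambda\chi'(\lambda)\le2\chi(\lambda)$. If $\liminf\chi(0)>1$, then for all large $m$,
$$c\zeta\le1-\chi\big((1+\zeta)\lambda_c\big)\le2\zeta\qquad(0\le\zeta\le1).$$

*Proof.* Let $M_j$ and $\Omega_j$ be the diagonal entries that correspond to $s_j$. Then $cs_j\le M_j\le Cs_j$. Put $d_j=M_j/(M_j+\mu)$, so that
$$\chi=\frac1N\sum_j\Omega_jd_j^2,\qquad \theta=1-\frac1N\sum_jd_j,\qquad \frac{d\lambda}{d\mu}=1-\frac1N\sum_jd_j^2\in[\theta,1].$$
Consequently,
$$-\lambda\chi'(\lambda)=\frac{\theta}{d\lambda/d\mu}\cdot\frac2N\sum_j\Omega_jd_j^2(1-d_j),\tag{13}$$
and the first factor lies in $[\theta,1]$. This proves the first claim and the upper bound. It also gives $\chi\ge1/4$ on $[\lambda_c,2\lambda_c]$.

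Let $\lambda$ lie in this interval. Each $d_j$ decreases with $\lambda$, so
$$\theta(\lambda)-\theta(0)\ge\frac{\chi(0)-\chi(\lambda)}{2\|\Omega\|}\ge c.$$
Since $\theta(0)=1-(p\wedge N)/N$, we get $\theta\ge c$ and $\sum_jd_j\le(p\wedge N)-cN$. Some index $j\le p\wedge N$ therefore has $d_j\le1-c$. This implies $\mu\ge cs_{p\wedge N}$.

Fix $\delta>0$ such that $\delta\|\Omega\|\le1/8$ for all $m$. By Assumption 2, $1-d_j\ge c$ for every $j\ge\delta N$. These indices contribute at least $1/8$ to $\chi$. Hence (13) is at least $c$, and integration gives the lower bound. ∎

## Appendix D. Proof of Proposition 1

The proof uses only that the pairs $(Z_i,Y_i)$ are i.i.d., that $\mathbb EZ_iY_i^\top=n_vI$ and $\mathbb EY_iY_i^\top=n_v\Omega$ with $I\preceq\Omega\preceq CI$, and the bounds (11)–(12). We may assume $v\ne0$.

### D.1 A stopped process

Run the recursion (9) with $W_k^{-1}$ replaced by $\widehat W_k$. Here $\widehat W_k=W_k^{-1}$ if $\|W_k-I\|\le1/2$, and $\widehat W_k=I$ otherwise. We will show that the second case does not occur. We track
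$$\tau_k=\theta-1+\frac1N\operatorname{tr}Q_k,\qquad \Phi_k=\frac1N\|Q_k\|_\Omega^2,\qquad \Gamma_k=\frac{\|Q_kv\|_\Omega^2}{\|Q_0v\|_\Omega^2},$$
$$\Theta_k=\frac1N\|Q_k^*Q_k\|_F^2,\qquad \Upsilon_k=\frac1N\operatorname{tr}Q_k^2.$$
Put $g_k=(1-\kappa k/m)^{-1}$ and $L=N^{0.01}$. Call the index $k$ *good* if
$$|\tau_k|\le N^{-0.45},\qquad \Phi_k\le\kappa g_k+1,\qquad \Gamma_k\le L,\qquad \Theta_k\le L.$$
The index $0$ is good, because $\tau_0=0$ and $\|Q_0\|\le1$ gives $\Theta_0\le\kappa$. Stop the process at the first index that is not good.

### D.2 Estimation on one step

Condition on the first $k-1$ tasks, and suppose that $k-1$ is good. Write $Q,\tau,\Phi,\Gamma,\Theta,\Upsilon$ for the values at $k-1$, and write $P,W,\widehat W,Z,Y$ for the values at $k$. For large $N$,
$$\Phi\le L,\qquad \|Q\|_F^2\le N\Phi,\qquad \|Q\|\le(NL)^{1/4}\le N^{0.26}.$$
Hence $P$ exists, and $P=Q(I+E)=(I+E)Q$ with $\|E\|\le CN^{-0.74}$. Also $|\operatorname{tr}(P-Q)|=|\operatorname{tr}QP|/m\le CL$. By (12),
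$$W-I=O_*(\varepsilon),\qquad \widehat W-I=O_*(\varepsilon),\qquad \varepsilon:=|\tau|+N^{-0.49}\le2N^{-0.45}.\tag{14}$$
The increment of $Q$ is $\Delta=\Delta_1-\Delta_2$, where
$$\Delta_1=\frac1mQP,\qquad \Delta_2=\frac1NPZ\widehat WY^\top P.$$
For matrices $A,A_1,A_2$ determined by the first $k-1$ tasks, we claim that
$$\operatorname{tr}(A\Delta)=O_*\Big(\frac{\|QAQ\|_1}N\Big),\qquad |\mathbb E\operatorname{tr}(A\Delta)|\le\frac{C\varepsilon\|QAQ\|_1}N,\tag{15}$$
$$\|A_1\Delta A_2\|_F=O_*\big(\|A_1Q\|_F\|QA_2\|_F/N\big),\tag{16}$$
$$\mathbb E\|\Delta A\|_\Omega^2=\frac1m\big(\Phi+O(N^{-0.23})\big)\|QA\|_\Omega^2.\tag{17}$$

*Proof of (15).* We have
$$\operatorname{tr}(A\Delta)=\frac1m\operatorname{tr}(PAQ)-\frac1N\operatorname{tr}\big(\widehat W\,Y^\top PAPZ\big).$$
By (12), $Y^\top PAPZ=O_*(\|QAQ\|_1)$, which gives the first bound. Replacing $\widehat W$ by $I$ costs $O_*(\varepsilon\|QAQ\|_1/N)$. After this replacement the mean is $m^{-1}\operatorname{tr}(PAQ-PAP)$. Its modulus is at most $C\|E\|\|QAQ\|_1/m$, which gives the second bound.

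*Proof of (16).* For $\Delta_2$, apply (11) to $A_1PZ$ and to $Y^\top PA_2$. For $\Delta_1$, use submultiplicativity of the Frobenius norm.

*Proof of (17).* Hölder's inequality for Schatten norms gives $\|P^*\Omega P\|_F\le C\sqrt{NL}$. By (12),
$$\frac1NZ^\top P^*\Omega PZ=\Phi I+O_*(N^{-0.49}).\tag{18}$$
Together with (14), this yields
$$\|\Delta_2A\|_\Omega^2=\frac1N\big(\Phi+O_*(N^{-0.44})\big)\|Y^\top PA\|_F^2.$$
The last factor is $O_*(\|QA\|_\Omega^2)$, and its mean is
$$n_v\|PA\|_\Omega^2=n_v\big(1+O(N^{-0.74})\big)\|QA\|_\Omega^2.$$
Finally, $\|\Delta_1A\|_\Omega\le CN^{-0.74}\|QA\|_\Omega$. The terms containing $\Delta_1$ therefore contribute at most $CN^{-0.74}\sqrt{L/N}\,\|QA\|_\Omega^2$. This proves (17).

### D.3 Increments of the tracked quantities

These estimates give the following table, whose rows we verify in turn.

| Quantity | Size of increment | Conditional mean of increment |
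|---|---|---|
| $\tau$ | $O_*(L/N)$ | $O(\Phi\varepsilon/N)$ |
| $\Phi$ | $O_*(L^2/N)$ | $\Phi^2/m+O(N^{-1.2})$ |
| $\Gamma$ | $O_*(N^{-0.73})$ | $\Phi\Gamma/m+O(N^{-1.18})$ |
| $\Theta$ | $O_*(N^{-0.73})$ | at most $C(\Phi\Theta+\Phi^4)/m+CN^{-1.18}$ |
| $\Upsilon$, for real $\mu$ | $O_*(L^2/N)$ | at least $-CN^{-1.4}$ |

For $\tau$, use (15) with $A=I/N$ and $\|Q^2\|_1\le N\Phi$.

The increment of $N\Phi$ is $2\operatorname{Re}\operatorname{tr}(Q^*\Omega\Delta)+\|\Delta\|_\Omega^2$. Apply (15) to the first term, using $\|QQ^*\Omega Q\|_1\le CN\sqrt{\Theta\Phi}$. Apply (16) and (17) to the second term.

The increment of $\|Qv\|_\Omega^2$ is $2\operatorname{Re}\operatorname{tr}(A\Delta)+\|\Delta v\|_\Omega^2$, with $A=vv^*Q^*\Omega$. Here $\|QAQ\|_1\le C\|Q\|\|Qv\|_\Omega^2$. Apply (15)–(17) again.

The increment of $N\Theta$ equals
$$4\operatorname{Re}\operatorname{tr}(Q^*QQ^*\Delta)+2\|\Delta Q^*\|_F^2+\|Q^*\Delta+\Delta^*Q+\Delta^*\Delta\|_F^2.$$
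For the first term, use (15) and $\|QQ^*QQ^*Q\|_1\le\|Q\|N\Theta$. By (16), both $\|\Delta Q^*\|_F$ and $\|Q^*\Delta\|_F$ are $O_*(\sqrt{\Phi\Theta})$, and $\|\Delta\|_F=O_*(\Phi)$. This bounds the other terms.

The increment of $N\Upsilon$ is $2\operatorname{tr}(Q\Delta)+\operatorname{tr}\Delta^2$. For the first term, use (15) and $\|Q^3\|_1\le NL$. For the second, (12) and (14) give
$$\operatorname{tr}\Delta_2^2=\operatorname{tr}\big[(\widehat WY^\top P^2Z/N)^2\big]=n_v\Upsilon^2+O_*(N^{-0.43}).$$
The main term is nonnegative for real $\mu$. The terms containing $\Delta_1$ are $O_*(N^{-0.48})$, because $\|\Delta_1\|_F\le C\sqrt{L/N}$ and $\|\Delta_2\|_F=O_*(L)$.

### D.4 Summing the increments

Apply (F3) to the centered increments of the stopped process. The definition of a good index gives
$$\frac1m\sum_{j<k}\Phi_j\le1+\ln\frac1{1-\kappa}\le1+7\ln\ln N\tag{19}$$
for every $k$ up to and including the stopping index. With overwhelming probability, for all such $k$,
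$$|\tau_k|\le N^{-0.48}+\frac Cm\sum_{j<k}\Phi_j|\tau_j|,\qquad \Theta_k\le2+\frac Cm\sum_{j<k}(\Phi_j\Theta_j+\Phi_j^4),$$
$$\Phi_k=\kappa+\frac1m\sum_{j<k}\Phi_j^2+O(N^{-0.18}),\qquad \Gamma_k=1+\frac1m\sum_{j<k}\Phi_j\Gamma_j+O(N^{-0.18}).$$
For real $\mu$ we also get $\Upsilon_k\ge-N^{-0.1}$, since $\Upsilon_0\ge0$.

The identity $g_k-g_{k-1}=\kappa g_kg_{k-1}/m$ shows that the pair $(\kappa g_k,g_k)$ satisfies the equations for $(\Phi_k,\Gamma_k)$ with error $O((\ln N)^{21}/m)$. Subtract these equations. By (19), and the same bound for $\kappa g_j$, the discrete Gronwall inequality loses only a power of $\ln N$. We obtain
$$|\tau_k|\le N^{-0.47},\qquad \Theta_k\le(\ln N)^C,\qquad |\Phi_k-\kappa g_k|+|\Gamma_k-g_k|\le N^{-0.17}.$$
Each such $k$ is therefore good, so the process never stops.

By (14), with overwhelming probability $\|W_k-I\|\le N^{-0.4}$ for all $k$. Thus $\widehat W_k=W_k^{-1}$ throughout, and the recursion produces the inverses in (7). Part (c) is the estimate on $\Gamma_m$. Parts (a), (b), and (d) follow from the estimates at $k=m-1$, the relation $P_m=Q_{m-1}(I+E)$, and (18). ∎

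## Appendix E. Proof of Proposition 2

**Step 1: extend (3) to a half-plane.** Let $z\ne0$ satisfy $\operatorname{Re}z\ge\lambda$. On the half-plane $\operatorname{Re}u\ge\mu(\lambda)$, consider the bounded continuous map
$$u\mapsto z+\frac1N\sum_j\Big(M_j-\frac{M_j^2}{M_j+u}\Big).$$
We have $\operatorname{Re}(M_j+u)^{-1}\le(M_j+\mu(\lambda))^{-1}$. By (3), the map therefore sends the half-plane into itself. Brouwer's theorem gives a fixed point $\mu_z$. Its value of $\theta$ satisfies $\mu_z\theta=z$, so $\theta\ne0$. Since $|M_j+\mu_z|\ge M_j+\mu(\lambda)$, its value of $\kappa$ is at most $\chi(\lambda)$. Thus Proposition 1 applies.

**Step 2: bound the resolvent at one point.** Put $T_i=N^{-1}(zI+H)^{-1}X_i^{\rm v}$. Equation (9) gives $Q_mZ_m=\theta P_mZ_mW_m^{-1}$. By (8),
$$T_m=\frac1N\Sigma^{-1/2}\bar F^{-1}P_mZ_mW_m^{-1}.$$
The tasks are exchangeable. By Proposition 1(a),(b) and a union bound, with overwhelming probability,
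$$T_i^*ST_i=\frac1N\Big(\frac\kappa{1-\kappa}I+O(N^{-0.1})\Big)\qquad\text{for all }i.\tag{20}$$
Since $S=\Omega\Sigma\bar F^2\succeq cs_pI$, this gives $\|(zI+H)^{-1}X\|\le CN/\sqrt{s_p}$.

**Step 3: use a net.** Let $\mathcal V$ be the column space of $X$. It is invariant under $H$. Apply (F6) to a square submatrix of $\Sigma^{-1/2}X$ of size $p\wedge N$. With probability tending to one, the least nonzero singular value of $X$ is at least $\sqrt{s_p}N^{-2}$. On this event, Step 2 gives
$$\big\|(zI+H)^{-1}|_{\mathcal V}\big\|\le N^4/s_p.\tag{21}$$
Also $\mathbb E\|H\|\le C\operatorname{tr}\Sigma$, so $\|H\|\le N^{K+1}s_p$ with probability tending to one.

The set $\{\operatorname{Re}z\ge\lambda,\ |z|\le N^{K+1}s_p\}$ has a net of nonzero points with mesh $s_p/(2N^4)$ and size polynomial in $N$. By a union bound, (21) holds on the whole net with probability tending to one. A Neumann series then makes $(zI+H)|_{\mathcal V}$ invertible on the whole set. For larger $|z|$, invertibility follows from the bound on $\|H\|$. ∎

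## Appendix F. Proof of Proposition 3

Let $\mathcal A$ be the event that $H$ has no eigenvalue within distance $3r\lambda_c$ of $-\lambda_c$. Replace $Z_m$ by an independent copy $\widetilde Z_m$, and keep everything else. Denote the new matrix and event by $\widetilde H$ and $\widetilde{\mathcal A}$. Given the shared variables, the two events are independent and equally likely. Jensen's inequality gives
$$\Pr(\mathcal A\cap\widetilde{\mathcal A})\ge\Pr(\mathcal A)^2.$$
It suffices to show that the left side tends to zero. For $\zeta\in[0,r]$, define
$$f(\zeta)=\ln\big|\det\big((1+\zeta)\lambda_cI+H\big)\big|-\ln\big|\det\big((1+\zeta)\lambda_cI+\widetilde H\big)\big|.$$
We use the grid $\zeta_j=j\zeta_1$ for $1\le j\le r/\zeta_1$, where $\zeta_1=(\ln N)^{-6}$.

**Step 1: without nearby eigenvalues, $f$ is almost a polynomial.** Both matrices have at most $N$ nonzero eigenvalues. After cancelling common zero eigenvalues, $f$ is a signed sum of at most $2N$ terms $\ln|\zeta-a|$. On $\mathcal A\cap\widetilde{\mathcal A}$, each of them has $|a|\ge3r$. Truncate the expansion
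$$\ln|\zeta-a|=\ln|a|-\operatorname{Re}\sum_{k\ge1}\frac{(\zeta/a)^k}{k}$$
at degree $\ell=\lceil3\ln N\rceil$. This gives a real polynomial $g$ with $|f-g|\le2N3^{-\ell}\le1/N$ on $[0,r]$.

By (F5), $|g|$ is at least half its maximum on some subinterval of length $r/(4\ell^2)$. For large $N$, this subinterval contains at least $r/(8\ell^2\zeta_1)$ grid points. Hence $\max|g|\le(16\ell^2/r)\,\zeta_1\sum_j|g(\zeta_j)|$. On $\mathcal A\cap\widetilde{\mathcal A}$ we conclude that
$$|f(\zeta_1)|\le C(\ln N)^2\Big(\zeta_1\sum_j|f(\zeta_j)|+\frac1N\Big).\tag{22}$$

**Step 2: express $f$ on the grid.** By Lemma 3, Proposition 1 applies at each $\mu((1+\zeta_j)\lambda_c)$, for both data sets. They share the matrix $P_m$, which we call $P^{(j)}$. By Proposition 1(b) and Lemma 3, with overwhelming probability,
$$cN/\zeta_j\le\|P^{(j)}\|_F^2\le CN/\zeta_j\qquad\text{for all }j.\tag{23}$$
The matrix determinant lemma gives $f(\zeta_j)=\ln|\det W_m|-\ln|\det\widetilde W_m|$. For real $W$ near $I$, we have $\ln\det W=\operatorname{tr}(W-I)+O(\|W-I\|^2)$. Thus, with overwhelming probability,
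$$f(\zeta_j)=\frac{\xi_j}N+O(N^{-0.8}),\tag{24}$$
where
$$\xi_j=\operatorname{tr}\big(Z_m^\top J_mP^{(j)}Z_m\big)-\operatorname{tr}\big(\widetilde Z_m^\top J_mP^{(j)}\widetilde Z_m\big).$$
In the next two steps we condition on the first $m-1$ tasks. We work on the event that the matrices $P^{(j)}$ satisfy (23) and the bounds of Proposition 1.

**Step 3: $f$ is small on average.** By (12) and (23), $\mathbb E|\xi_j|\le C\sqrt{N/\zeta_j}$. Also $\zeta_1\sum_j\zeta_j^{-1/2}\le2$. Therefore (24) gives
$$\zeta_1\sum_j|f(\zeta_j)|=O_P(N^{-1/2}).\tag{25}$$

**Step 4: $f$ is large at the first grid point.** Write $P=P^{(1)}$ and $P_s=\operatorname{sym}P$. By (23) and Proposition 1(d),
$$\|P_s\|_F^2=\tfrac12\big(\|P\|_F^2+\operatorname{tr}P^2\big)\ge cN(\ln N)^6.$$
By (10),
$$\operatorname{tr}(J_mPP_s)=\|P_s\|_F^2+O_*\big(\|P\|\|P_s\|_F\big).$$
The error is negligible because $\|P\|\le2N^{0.26}$. Since $P_s$ is symmetric, the Cauchy–Schwarz inequality gives, with probability tending to one,
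$$\|\operatorname{sym}(J_mP)\|_F\ge\frac{\operatorname{tr}(J_mPP_s)}{\|P_s\|_F}\ge c\|P_s\|_F.\tag{26}$$
Given $J_m$ as well, $\xi_1$ is a Gaussian quadratic polynomial with second moment $4n_v\|\operatorname{sym}(J_mP)\|_F^2$. By (F4) and (24), with probability tending to one,
$$|f(\zeta_1)|\ge N^{-1/2}(\ln N)^{5/2}.$$

Together with (25), this shows that (22) fails with probability tending to one. Hence $\Pr(\mathcal A\cap\widetilde{\mathcal A})\to0$. ∎

## Appendix G. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** After adaptation, the parameter error on task $i$ is
$$F_i(w-w_0)-F_i(w^{(i)}-w_0)+G_i\epsilon_i^{\rm t}.$$
Given the inputs, the last two terms are independent and centered. Take the expected squared $\Sigma$-norm and add the test noise $\sigma^2$. ∎

**Proof of Theorem 1(i).** The iterates stay in $\mathcal V$. By Proposition 2, the restriction of $I-\beta(H+\lambda I)$ to $\mathcal V$ has spectral radius below one for all small $\beta$. So the iterates converge to
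$$\hat w=\big((H+\lambda I)|_{\mathcal V}\big)^{-1}X\gamma/N.$$

Suppose first that $\lambda>0$, and take $z=\lambda$ and $\mu=\mu(\lambda)$ in Appendix E. Then
$$\hat w-w_0=-\lambda(H+\lambda I)^{-1}w_0+\sum_iT_ie_i,$$
where
$$e_i=\gamma_i-B_iw_0=B_i(w^{(i)}-w_0)-X_i^{{\rm v}\top}G_i\epsilon_i^{\rm t}+\epsilon_i^{\rm v}.$$
By (8), the squared $S$-norm of the first term is $\|Q_mv\|_\Omega^2$ with $v=\mu\Sigma^{-1/2}w_0$. Proposition 1(c) shows that it equals
$$(1+o_P(1))\,\frac{\mu^2\|(M+\mu I)^{-1}w_0\|_S^2}{1-\chi(\lambda)}.$$

Given the inputs, the $e_i$ are independent and centered. Their conditional covariances $\mathcal E_i$ satisfy
$$\operatorname{tr}\mathcal E_i=\|Y_i^\top\bar F\Sigma^{1/2}\Lambda^{1/2}\|_F^2+\sigma^2\|Z_i^\top\Sigma^{1/2}G_i\|_F^2+n_v\sigma^2.$$
These traces are i.i.d. with mean $n_vR_*$. They are $O_*(R_*)$, by Lemma 2 and $\Sigma\bar F^2\preceq S$. Chebyshev's inequality gives $N^{-1}\sum_i\operatorname{tr}\mathcal E_i=(1+o_P(1))R_*$. By (20),
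$$\sum_i\operatorname{tr}(T_i^\top ST_i\,\mathcal E_i)=\Big(\frac{\chi(\lambda)}{1-\chi(\lambda)}+o_P(1)\Big)R_*.$$
Adding the two contributions to $R_*$ proves (5).

Now let $\lambda=0$. On the event of Proposition 2, both sides of (5) are continuous as the weight decay decreases to zero. Suppose the right side is positive at zero. Choose $\lambda_m>0$ so small that, with probability tending to one, each side changes by at most $1/m$ times that value. The case already proved applies to the sequence $\lambda_m$ and gives (5). If the right side is zero, then $R_*=0$, and either $w_0=0$ or $p\le N$. In both cases $\hat w=w_0$, so (5) holds. ∎

**Proof of Theorem 1(ii).** Fix $r\in(0,1/3]$. By Lemma 3, Proposition 2 applies at $(1+r)\lambda_c$. Every nonzero eigenvalue of $H$ is an eigenvalue of $H|_{\mathcal V}$. So with probability tending to one, all eigenvalues have real part above $-(1+r)\lambda_c$. Proposition 3 supplies an eigenvalue with real part at most $-(1-3r)\lambda_c$. Since $r$ is arbitrary, the spectral claim follows.

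Lemma 3 also gives $\chi(\lambda)\le(\lambda_c/\lambda)^2$ for $0<\lambda\le\lambda_c$. Hence $\lambda\le(1-c)\lambda_c$. With probability tending to one, $H$ thus has an eigenvalue $\varrho$ with $\operatorname{Re}(\varrho+\lambda)\le-c\lambda_c$. Choose $u\ne0$, depending only on the inputs, with $u^*H=\varrho u^*$. Put
$$a_t=u^*\hat w(t)-\frac{u^*X\gamma}{N(\varrho+\lambda)}.$$
By (2), $a_{t+1}=(1-\beta_t(\varrho+\lambda))a_t$. Therefore
$$|a_t|\ge|a_0|\prod_{j<t}(1+c\lambda_c\beta_j).$$
Since $\varrho\ne0$, we have $u^*X\ne0$. If $\sigma>0$, then $\gamma$ has a density given the inputs, so $a_0\ne0$ almost surely. The same is true if $\hat w(0)$ has a density. Thus $|a_t|\to\infty$ whenever $\sum_t\beta_t=\infty$. ∎

With heavy-ball momentum $\pi\in[0,1)$ and step $\beta$, the two characteristic roots of this mode have product $\pi$ and sum $1+\pi-\beta(\varrho+\lambda)$. The sum has modulus greater than $1+\pi$, so one root lies outside the unit disc.

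## Appendix H. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The matrix $I-F$ has rank at most $n_t$ and norm $O_*(1)$. Since $n_t$ is fixed, $\|I-\bar F\|_1\le C$. With $U=\Sigma^{-1/2}X^{\rm t}$ we have $J\bar F=I-\Sigma^{1/2}GU^\top$, and hence
$$\bar F\Omega\bar F=2\bar F-I+\mathbb E\big[UG^\top\Sigma GU^\top\big].$$
For any deterministic $A$, (F2) and Lemma 2 give
$$\mathbb E\operatorname{tr}\big(G^\top\Sigma G\,U^\top AU\big)=V_{\rm in}\operatorname{tr}A+O(\|A\|_F).$$
By duality, $\mathbb E[UG^\top\Sigma GU^\top]$ is within $C$ of $V_{\rm in}I$ in Frobenius norm. Since $V_{\rm in}\le C$ and $\|\bar F^{-1}-I\|_F\le C$, we obtain
$$\|\Omega-(1+V_{\rm in})I\|_F\le C.$$
Take $\mu=\mu(0)$ and $d_j=M_j/(M_j+\mu)$. Then $\sum_jd_j^4\le N$, so
$$\chi(0)=\frac{1+V_{\rm in}}N\sum_jd_j^2+O(N^{-1/2}).$$

Next put $d_j'=s_j/(s_j+\mu)$ and $d_j''=s_j/(s_j+\mu_*)$. We have
$$\sum_j|d_j-d_j'|\le\sum_j|\ln\bar F_{jj}|\le C.$$
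The differences $d_j'-d_j''$ all have the same sign, and $\sum_jd_j=\sum_jd_j''=p\wedge N$. Therefore $\sum_j|d_j'-d_j''|\le C$ as well. It follows that
$$\frac1N\sum_jd_j^2=\frac{V_{\rm out}}{1+V_{\rm out}}+O(1/N),$$
and so
$$1-\chi(0)=\frac{1-V_{\rm in}V_{\rm out}}{1+V_{\rm out}}+O(N^{-1/2}).\tag{27}$$
When $V_{\rm out}=\infty$, the fraction in (27) is read as $-V_{\rm in}$.

This fraction decreases in $V_{\rm out}$, and $V_{\rm in}$ is bounded away from zero. It is therefore at least $c$ in case (i) and at most $-c$ in case (ii). Theorem 1 completes the proof. ∎

**Proof of Corollary 1.** For $\widehat\Sigma=X^{\rm t}X^{{\rm t}\top}/n_t$, the Gaussian fourth-moment formula gives $\mathbb E\widehat\Sigma^2=(1+(p+1)/n_t)I$. Hence
$$M=(1-\alpha)I,\qquad S=hI,\qquad V_{\rm in}=\alpha^2p/n_t,\qquad R_*=h\bar\sigma^2.$$
All the $d_j$ equal a common value $d$, and
$$\chi=\omega d^2p/N,\qquad \lambda=(1-\alpha)(1/d-1)(1-dp/N).$$
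At $\lambda=0$ we have $d=1\wedge(N/p)$, so $\chi(0)=\omega\min\{p/N,N/p\}$. Setting $\chi=1$ gives the formula for $\lambda_c$. The numerator of (5) is $h\big(\bar\sigma^2+(1-d)^2\|w_0\|^2\big)$. Subtracting $R_*$ from (5) and dividing by $h$ gives the model error. ∎

## Appendix I. Proof of Theorem 3

Redefine
$$Z_i=\frac{F_i^{\rm b}X_i^{\rm v}}{\langle F^{\rm b},F^{\rm b}\rangle^{1/2}},\qquad Y_i=\frac{\langle F^{\rm b},F^{\rm b}\rangle^{1/2}}{\langle F,F^{\rm b}\rangle}F_iX_i^{\rm v},\qquad M=\langle F,F^{\rm b}\rangle I,\qquad \Omega=\omega I.$$
All scalar factors here are bounded above and away from zero. We have $H=N^{-1}M\sum_iZ_iY_i^\top$, so the second identity in (8) becomes $\mu\theta I+H=\theta MQ_m^{-1}$. By rotation invariance, $\mathbb EZ_iY_i^\top=n_vI$ and $\mathbb EY_iY_i^\top=n_v\Omega$.

The products $F_iF_i^{\rm b}$ and $(F_i^{\rm b})^2$ are again Jacobians of the form in Section 2.2. They satisfy Assumption 3 with a larger constant, so the trace estimate (10) applies to them. Conditioning on $X_i^{\rm t}$ and using (F2) now gives (11)–(12) for the new pairs. Thus Proposition 1 and Lemma 3 hold, with $\chi(\lambda)=\|Q_0\|_\Omega^2/N$ and $\chi(0)=\chi_0$. Two later steps used the Gaussianity of $Z_i$, and we replace them as follows.

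**The least singular value in Appendix E.** Suppose $\limsup\chi_0<1$. Apply Proposition 1 to the pairs $(Z_i,Z_i)$, with $M=\Omega=I$. This is allowed because $\min\{p/N,N/p\}\le\chi_0$. Write $Z=[Z_1,\dots,Z_m]$. As in (20), for each $z>0$, with overwhelming probability,
$$\|(NzI+ZZ^\top)^{-1}Z\|_F\le C.$$
The failure probability is bounded uniformly in $z$. As $z\downarrow0$, the left side increases to the Frobenius norm of the pseudoinverse of $Z$. So the least nonzero singular value of $X$ is at least $c$, with overwhelming probability. The rest of Appendix E applies and proves convergence.

**The lower bound (26) in Appendix F.** Suppose $\liminf\chi_0>1$. Then $p$ is of order $N$, and $n_t\ge p/K\to\infty$. Resample $X_m^{\rm v}$. The variables $\xi_j$ are now differences of Gaussian quadratic forms with matrix $F_mP^{(j)}F_m^{\rm b}/\langle F,F^{\rm b}\rangle$. Steps 1–3 are unchanged. For Step 4, drop the task index. It suffices to prove that, with probability tending to one,
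$$\mathcal T:=\operatorname{tr}(FPF^{\rm b}P_s)\ge c\|P_s\|_F^2.\tag{28}$$

The symmetric matrices $F$ and $F^{\rm b}$ are jointly invariant under orthogonal conjugation. Hence
$$\mathbb E[F_{ij}F^{\rm b}_{kl}]=a\,\delta_{ij}\delta_{kl}+b\,(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$$
for some scalars $a$ and $b$. By (10),
$$a=\mathbb E[F_{11}F^{\rm b}_{22}]=\mathbb EF_{11}\,\mathbb EF^{\rm b}_{22}+O(1/n_t)\ge c.$$
Each row of $F$ and of $F^{\rm b}$ has norm $O_*(1)$, and its off-diagonal entries are exchangeable. So $|b|=|\mathbb E[F_{12}F^{\rm b}_{12}]|\le C/p$. Proposition 1(a) gives $|\operatorname{tr}P|\le2N$. Therefore
$$\mathbb E[\mathcal T\mid P]=(a+b)\|P_s\|_F^2+b(\operatorname{tr}P)^2\ge c\|P_s\|_F^2-CN.$$

As functions of $X^{\rm t}$, both $F$ and $F^{\rm b}$ have local Lipschitz constant $O_*(1)$ in the Frobenius norm. By (F1),
$$\mathcal T-\mathbb E[\mathcal T\mid P]=O_*\big(\|P\|\|P_s\|_F\big).$$
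Since $\|P\|\le2N^{0.26}$ and $\|P_s\|_F^2\ge cN(\ln N)^6$, this proves (28).

Proposition 3 therefore holds for the new $H$. The left-eigenvector argument in Appendix G then proves divergence. ∎
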